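\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cV}{\mathcal V}\newcommand{\cE}{\mathcal E}\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}\newcommand{\cH}{\mathcal H}\newcommand{\cU}{\mathcal U}
\newcommand{\cO}{\mathcal O}\newcommand{\cR}{\mathcal R}\newcommand{\cF}{\mathcal F}
\newcommand{\fB}{\mathfrak B}
\newcommand{\bbF}{\mathbb F}\newcommand{\bbK}{\mathbb K}\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}\newcommand{\bbQ}{\mathbb Q}
\newcommand{\protocol}{\textsc{Escrow}}

\begin{document}
\title{The Exact Price of Validation and of Robustness\\ in Decentralized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
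\maketitle

\begin{abstract}
A Byzantine agent can always train honestly on false data. We determine how much communication is needed to ensure that it can do nothing else undetected. For every network and every family of coalitions that leave the honest agents connected, the answer is a cut-set region: each set of agents that may be corrupted together must send out as many bits as it alone holds. The adversary is computationally unbounded and sees the entire past. Our \protocol{} protocol attains this region for every algorithm of moderate circuit depth. It assumes no convexity, linearity or bound on heterogeneity, and it leaves attack-free training unchanged. The converse is unconditional and already holds for stochastic gradient descent on a quadratic loss. We also find the corresponding region for Byzantine robustness. Whenever $b$ Byzantine agents can be tolerated at all, tolerating them costs exactly as much, in attack-free runs, as detecting $2b$.
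\end{abstract}

\section{Introduction}
An agent that lies about its data but otherwise follows the rules looks exactly like an honest agent. The best that a defense can achieve is therefore to confine Byzantine agents to this \emph{benign attack}, better known as data poisoning. Bakshi \emph{et al.}~\cite{valid} proposed to approach this goal through \emph{validation}: honest agents may raise an alarm instead of returning a model, provided that nothing is lost when nobody attacks. Their protocol \textsc{Valid} treats one algorithm, decentralized stochastic gradient descent (SGD), for smooth strongly convex losses with bounded heterogeneity. Its hash tests rely on the linearity of the update, and its final test relies on convexity. Does the paradigm extend to general training algorithms? What does it cost? Is it really cheaper than robustness?

We answer these questions by finding the exact communication cost of reducing Byzantine behavior to data poisoning. We require that either every honest agent raises an alarm, or what the honest agents saw is, bit for bit, an honest run on a dataset fixed before training began. Whatever is known about the algorithm under data poisoning then carries over to accepted runs. The cost is given by a cut condition, which is sufficient for all algorithms of moderate depth and necessary even for one-dimensional SGD. If alarms are not allowed, the same condition applies with twice as many Byzantine agents. Robustness is thus more expensive than validation, as~\cite{valid} anticipated. The ratio is below two on complete graphs and is unbounded in general.

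The main obstacle is that colluding neighbors can make up, after the fact, both their data and the messages they exchanged. \protocol{} first spreads the data with a network code, so that the honest agents jointly determine one dataset, whoever they turn out to be. No agent decodes this dataset. Instead, the agents trace a fingerprint of their results back through the computation and compare it with their coded packets.

\noindent{\em Outline of the paper:} Section~\ref{sec:prelims} sets up the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:protocol} explains the protocol, and Section~\ref{sec:examples} evaluates the costs on several networks. The formal description and all proofs are in the appendix.

\noindent{\em Related work:} Raising a flag under attack was studied for estimation in~\cite{ckm} and for learning in~\cite{valid}. Robust aggregation~\cite{gaucher,shi} instead bounds the damage done by arbitrary messages, under assumptions on the loss and the data. Poisoning is a milder threat, against which plain averaging can do well~\cite{peng}. The two threats coincide in some convex models~\cite{farhad}, but in general control over the sample order alone gives an attacker extra power~\cite{shumailov}. Known general ways of enforcing honest behavior use cryptography~\cite{gmw}, broadcast the computation to everyone~\cite{bracha}, or recompute gradients from public data~\cite{gorbunov}. We know of no earlier determination of the optimal cost on a network.

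Our protocol is built from known tools. Its validation phase adapts the sum-check protocol~\cite{lfkn} and the layer-by-layer argument of Goldwasser, Kalai and Rothblum~\cite{gkr}. The closest antecedent is the work of Boneh \emph{et al.}~\cite{boneh}, who use linear proofs about secret-shared data to protect multiparty computations on complete networks. Distributed interactive proofs~\cite{npy} have a prover that sees the whole network, which we lack. Our deposit phase is a linear network code~\cite{acly,km}. The same cut conditions govern cooperative data exchange~\cite{cw}, and linear fingerprints of coded data appear in~\cite{hgr}. The attack in our converses resembles the tampering attack of~\cite{austrin}. Theorem~\ref{thm:hindsight} uses ideas of~\cite{gh,kmn}, and Theorem~\ref{thm:robust}A splits a likelihood ratio among players as in~\cite{alon}. Our contribution is the pair of exact regions, with a protocol that attains them against all coalitions at once.

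\section{Preliminaries}\label{sec:prelims}
\subsection{Learning Problem}
The $n$ agents are the vertices of a connected undirected graph $\cG=(\cV,\cE)$. Each edge consists of two directed \emph{links}. A \emph{dataset} $w=(w_j:j\in J)$ is a finite collection of blocks. Block $w_j$ has $\lfloor\nu_jN\rfloor$ bits, where $\nu_j>0$, and is held by a nonempty set $\cO_j\subseteq\cV$ of owners. We let $N$ grow while the network, the $\nu_j$ and the $\cO_j$ stay fixed. The main case is \emph{private data}, in which each agent alone owns one block of $N$ bits.

When training starts, an independent random \emph{seed} $\sigma$ is announced to everyone. It may determine the initialization and the sample order, and it may be empty. Private random bits used in training count as data.

An \emph{algorithm} of width $P$ and depth $D$ gives each agent a memory of $P$ bits, which initially contains its blocks followed by zeros. In each of $D$ steps, every memory bit is set to the NAND of two bits of the same memory, to a copy of one such bit, or to a copy of a bit received from a neighbor. The wiring is public and may depend on $\sigma$. The final memory of an agent is its \emph{record}. We assume that it retains the agent's data, all bits received, and the output. Its first bit is a \emph{flag}, and $(w,\sigma)$ is \emph{legal} if all flags equal $1$ in the honest run on $(w,\sigma)$. Flags can encode any test, such as a range check on samples or the heterogeneity test of~\cite{valid}. If there is no test, all flags are $1$.

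This model covers any synchronous finite-precision method. For example, $T$ rounds of training a neural network with $L$ layers have depth $TL\,\mathrm{polylog}(P)$, with or without clipping, quantization or adaptive step sizes.

\subsection{Protocols and Adversaries}
A \emph{protocol} adds two phases of synchronous communication to the algorithm: a \emph{deposit phase} before $\sigma$ is drawn, and a \emph{validation phase} at the end. Agents may use finitely many local coins. The number of rounds and the message lengths are fixed in advance, and malformed messages are replaced by defaults. Each agent finally outputs a record and a state, $\top$ (accept) or $\bot$ (alarm).

The Byzantine set $\cB$ is an unknown member of a known family $\fB$, which contains $\emptyset$. The honest set is $\cH=\cV\setminus\cB$. As in~\cite{valid}, Byzantine agents collude, have unlimited computing power, and see all data, messages and coins up to and including the current round. They do not see future randomness.

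\subsection{Protocol Objectives}
A dataset $w'$ \emph{explains} a run if $(w',\sigma)$ is legal and every honest agent outputs the record it would have in the honest run on $(w',\sigma)$. In particular, $w'$ then agrees with the honest agents' data.

\begin{defn}[Validation]\label{def:valid}
A protocol has \emph{false-alarm probability} at most $\epsilon_0$ if, when $\cB=\emptyset$ and the dataset is legal for every seed, all agents accept with their correct records with probability at least $1-\epsilon_0$. It has \emph{error} at most $\epsilon$ if for every dataset, every $\cB\in\fB$ and every attack there is a random dataset $w'$, jointly distributed with the run and independent of $\sigma$, such that with probability at least $1-\epsilon$,
\begin{itemize}
\item[a)] $w'$ explains the run, or
\item[b)] every honest agent outputs $\bot$.
\end{itemize}
The \emph{hindsight error} is defined in the same way without the independence requirement.
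\end{defn}

A protocol is \emph{robust} if honest agents never output $\bot$. Under attack, a robust protocol may send longer messages and recompute its records.

A sequence of protocols has \emph{rate} $\rho=(\rho_e)$ if, in attack-free runs, the two added phases put at most $\rho_eN+o(N)$ bits on each link $e$. We call $\rho$ \emph{achievable} if, for every $\eta>0$, every sequence of algorithms satisfying Assumption~\ref{asm:depth} below has protocols of rate $(\rho_e+\eta)$ whose false-alarm probability and error tend to zero.

\begin{defn}[Cut-set region]
For $\cU\subseteq\cV$, let $\rho(\cU)$ be the sum of $\rho_e$ over the links leaving $\cU$, and let $\nu(\cU)=\sum_{j:\cO_j\subseteq\cU}\nu_j$ measure the data \emph{hidden} in $\cU$. Define
\[
\cR(\fB)=\{\rho\ge0:\ \rho(\cU)\ge\nu(\cU)\ \text{ whenever }\ \cU\subseteq\cB\in\fB\}.
\]
We write $\cR_b$ for this region when $\fB$ consists of all sets of at most $b$ agents.
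\end{defn}

\subsection{Assumptions}
The first assumption is taken from~\cite{valid} and holds throughout. The second enters only through the definition of achievable rates, and the third only in Theorem~\ref{thm:hindsight}.

\begin{assumption}[Connected honest set]\label{asm:conn}
For each $\cB\in\fB$, the set $\cV\setminus\cB$ is nonempty and induces a connected subgraph.
\end{assumption}
\begin{assumption}[Moderate depth]\label{asm:depth}
$P=N^{O(1)}$ and $D=o(N/\log^2N)$.
\end{assumption}
\begin{assumption}[Randomized strong exponential time hypothesis, cf.~\cite{ip}]\label{asm:seth}
For each $\gamma>0$ there is a $k$ such that no bounded-error algorithm decides $k$-SAT on $m$ variables in time $O(2^{(1-\gamma)m})$.
\end{assumption}

\section{Main Results}\label{sec:main}
\begin{theorem}[The \protocol{} protocol]\label{thm:protocol}
Let $\rho\in\cR(\fB)$ and $\eta>0$. There is an integer $q$ such that the following hold for all large $N$, every $\epsilon\in(0,1)$, and every algorithm of width $P$ and depth $D\ge1$. Put $\lambda=\log(qNDP/\epsilon)$.
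\begin{enumerate}
\item[A.] \textbf{No penalty:} The algorithm runs unchanged. If $\cB=\emptyset$ and $(w,\sigma)$ is legal, all agents accept.
\item[B.] \textbf{Only poisoning survives:} The error is at most $\epsilon$, and $w'$ is a function of what the honest agents hold at the end of the deposit phase. This remains true if honest owners of a block start with different copies of it.
\item[C.] \textbf{Complexity:} Link $e$ carries at most $(\rho_e+\eta)N$ bits in the deposit phase and $O(n^2D\lambda^2+nq\lambda)$ bits in the validation phase. The two phases take $O(q+nD\lambda)$ rounds and polynomial local time. If $\nu(\cB)=0$ for all $\cB\in\fB$, no deposit is needed and $q=|J|$.
\end{enumerate}
\end{theorem}

The converse uses a very simple algorithm, which we call $\mathrm{SGD}_k$. It regards the data as $m$ samples $y(1),\dots,y(m)\in\{0,1\}$ with loss $\frac12(x-y(i))^2$. The seed consists of independent uniform indices $i_1,\dots,i_k$. SGD with step size $1/t$ then returns $x_k=\frac1k\sum_ty(i_t)$. Every agent outputs $x_k$ and the exact empirical minimizer $\bar y=\frac1m\sum_iy(i)$. For fixed $k$, this takes polylogarithmic depth and $O(\log N)$ bits per link.

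\begin{theorem}[Optimality of \protocol]\label{thm:converse}
Let $\rho\notin\cR(\fB)$ and $\theta>0$. There is a $k$ such that every sequence of protocols for $\mathrm{SGD}_k$ with rate $\rho$ and vanishing false-alarm probability has error at least $1-\theta$ for all large $N$. This holds even if communication after the deposit phase is unlimited. Consequently, the set of achievable rates is exactly $\cR(\fB)$.
\end{theorem}

\begin{theorem}[The price of robustness]\label{thm:robust}
Let the data be private and all flags equal $1$. Let $\fB$ consist of all sets of at most $b\ge1$ agents, and let $\cG$ be $(b+1)$-connected.
\begin{enumerate}
\item[A.] \textbf{Feasibility:} Suppose that $n\le3b$ or that $\cG$ is not $(2b+1)$-connected. Consider any protocol, of any length, for computing the AND of one bit per agent. Its false-alarm probability, its error, or the probability that honest agents end in different states under some attack exceeds $2^{-n^2}$. In particular, robust protocols cannot have vanishing error.
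\item[B.] \textbf{Exact rate:} Otherwise, the set of rates achievable by robust protocols is exactly $\cR_{2b}$.
\end{enumerate}
\end{theorem}

\begin{remark}
In \textsc{Valid}, some honest agents may accept while others raise an alarm. Part~A shows that this cannot be avoided unless the network supports full robustness. With private channels the situation is different~\cite{fitzi}.
\end{remark}

One might hope to save the deposit by letting the adversary choose its data in hindsight. For efficient agents and general algorithms this does not help.

\begin{theorem}[Validation in hindsight]\label{thm:hindsight}
Let the data be private and let Assumption~\ref{asm:seth} hold. Suppose that the agents run a probabilistic polynomial-time program that takes the wiring of the algorithm as an input. Suppose that, on every sequence of seedless algorithms with $P=N^{O(1)}$ and $D=O(\log N)$, the resulting protocols have rate $\rho$, and have false-alarm probability and hindsight error at most $1/3$. If they use $o(N/\log N)$ rounds, then $\rho\in\cR(\fB)$. With any number of rounds, $\rho(\cU)+\rho(\cV\setminus\cU)\ge|\cU|$ whenever $\cU\subseteq\cB\in\fB$.
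\end{theorem}

Hindsight does help for an important class. In a \emph{gossip algorithm}, each agent sends the same string to all its neighbors in every round.

\begin{corollary}[Gossip algorithms]\label{cor:gossip}
Suppose that in every $\cB\in\fB$ each Byzantine agent has an honest neighbor. Consider a seedless gossip algorithm for which a circuit of width $P$ and depth $D$ decides whether an agent's transmissions follow from its receptions for some private data. This algorithm can be validated with no false alarms, hindsight error $\epsilon$, and $O(n^2D\log^2(nDP/\epsilon))$ extra bits per link.
\end{corollary}

The hypothesis on $\fB$ holds for any $b$ agents in a $(b+1)$-connected graph. If, as in~\cite{valid}, agents transmit their $d$-dimensional models and gradients and the gradients are treated as data, then all $T$ rounds can be checked in parallel. For any update rule of polylogarithmic depth, linear or not, the cost is then $n^2\,\mathrm{polylog}(ndT/\epsilon)$ bits per link.

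\begin{remark}
The regions are worst-case over algorithms, and Corollary~\ref{cor:gossip} shows that particular algorithms can be cheaper. We do not address privacy, since the adversary already sees all data. The converses use the adversary's unlimited computing power, which rules out cryptographic commitments.
\end{remark}

\section{The \protocol{} Protocol}\label{sec:protocol}
\subsection{Deposit Phase}
The blocks are cut into pieces that form the rows of a binary matrix $W$, with $q$ rows and $\ell$ columns. The agents exchange sums of rows, and agent $v$ ends up with $Y_v=M_vW$ for a public binary matrix $M_v$. The cut condition lets us choose the code so that, for every possible honest set, the stacked matrix $M_\cH$ has a left inverse. Applying this inverse to whatever the honest agents hold defines a matrix $W'$, and hence the dataset $w'$. The inverse appears only in the analysis.

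\subsection{Learning Phase}
The seed is announced and the algorithm is run as given.

\subsection{Validation Phase}
\subsubsection{Primitives}
We use a variant of the \emph{validated broadcast} of~\cite{valid}. The strings to be broadcast are relayed along a spanning tree. Each agent then sends its whole list of strings, its own included, to its neighbors, and raises an alarm if a neighbor's list differs. This takes $n$ rounds, and each link carries at most twice the total length of the strings. If no honest agent raises an alarm, then by Assumption~\ref{asm:conn} all honest agents hold the same list, and their own entries in it are correct.

Let $\bbK$ be a finite field of characteristic two. The \emph{fingerprint} of a memory $z:\{0,1\}^p\to\bbF_2$ at a point $r\in\bbK^p$ is the value of its multilinear extension,
\[
\tilde z(r)=\sum_{g\in\{0,1\}^p}z(g)\chi_g(r),\qquad \chi_g(r)=\prod_{k=1}^p\big(g_kr_k+(1-g_k)(1-r_k)\big).
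\]
By the Schwartz--Zippel lemma, two different memories have the same fingerprint at a uniform point with probability at most $p/|\bbK|$.

\subsubsection{Local Validation}
Each agent claims a fingerprint of its record. A sum-check converts claims about the memories after step $t$ into claims about the memories after step $t-1$. No gate multiplies bits of different agents, so each agent can compute its messages from its own memory. The claims are judged against the honest run on $W'$, and a false claim almost always leads to a false claim one step earlier. The agents have no trusted common coin, so each of them supplies the challenges for one copy of this procedure.

\subsubsection{Global Validation}
The last claims concern the rows of $W'$. Fingerprinting commutes with the code, so each agent can test these claims against its own packets. Since $M_\cH$ is injective, a false claim fails the test of some honest agent.

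\subsubsection{Spreading the Alarm}
For $n$ rounds, every agent that has raised or heard an alarm passes it to its neighbors.

\section{Examples}\label{sec:examples}
Take private data and give all links the same rate. By Theorems~\ref{thm:protocol} and~\ref{thm:converse}, the least rate for detecting $b$ Byzantine agents is
\[
\rho^*_b=\max_{1\le|\cU|\le b}\frac{|\cU|}{|\partial\cU|},
\]
where $\partial\cU$ is the set of edges leaving $\cU$. This is the reciprocal of the small-set edge expansion. The least rate for tolerating them, when that is possible, is $\rho^*_{2b}$.

\subsubsection{Complete graph}
Validation needs rate $1/(n-b)$ and robustness needs $1/(n-2b)$. For validation with $b\le n/2$, each agent sends fewer than $2N$ bits in total. Storing each dataset at $b$ other agents would take $bN$ bits per agent.

\subsubsection{Ring of cliques}
The Cartesian product of the clique $K_{2b}$ with a cycle is $(2b+1)$-regular and $(2b+1)$-connected. Each agent of a set $\cU$ has at least $2b+2-|\cU|$ neighbors outside $\cU$, with equality when $\cU$ lies in one clique. Hence $\rho^*_b=1/(b+2)$ and $\rho^*_{2b}=1/2$, so robustness costs $(b+2)/2$ times as much as validation.

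\subsubsection{Large coalitions}
If $\fB$ contains every set allowed by Assumption~\ref{asm:conn}, then it contains each $\cV\setminus\{v\}$. Every agent must then receive $(n-1)N-o(N)$ bits, as many as it would take to learn all the data. If coalitions are also limited to $n/2$ agents, rate $1/h$ suffices on any graph with edge expansion $h$.

\begin{thebibliography}{99}
\bibitem{valid} M. Bakshi, S. Ghasvarianjahromi, Y. Yakimenka, A. Beemer, O. Kosut, and J. Kliewer, ``VALID: a validated algorithm for learning in decentralized networks with possible adversarial presence,'' arXiv:2405.07316, 2024.
\bibitem{ckm} Y. Chen, S. Kar, and J. M. F. Moura, ``Resilient distributed estimation through adversary detection,'' \emph{IEEE Trans. Signal Process.}, 2018.
\bibitem{gaucher} R. Gaucher, A. Dieuleveut, and H. Hendrikx, ``Unified breakdown analysis for Byzantine robust gossip,'' \emph{ICML}, 2025.
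\bibitem{shi} Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling, ``Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity,'' arXiv:2503.16337, 2025.
\bibitem{peng} J. Peng, W. Li, S. Vlaski, and Q. Ling, ``Topology-independent robustness of the weighted mean under label poisoning attacks in heterogeneous decentralized learning,'' arXiv:2601.02682, 2026.
\bibitem{farhad} S. Farhadkhani, R. Guerraoui, L.-N. Hoang, and O. Villemaud, ``An equivalence between data poisoning and Byzantine gradient attacks,'' \emph{ICML}, 2022.
\bibitem{shumailov} I. Shumailov \emph{et al.}, ``Manipulating SGD with data ordering attacks,'' \emph{NeurIPS}, 2021.
\bibitem{gmw} O. Goldreich, S. Micali, and A. Wigderson, ``How to play any mental game,'' \emph{STOC}, 1987.
\bibitem{bracha} G. Bracha, ``Asynchronous Byzantine agreement protocols,'' \emph{Inf. Comput.}, 1987.
\bibitem{gorbunov} E. Gorbunov, A. Borzunov, M. Diskin, and M. Ryabinin, ``Secure distributed training at scale,'' \emph{ICML}, 2022.
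\bibitem{lfkn} C. Lund, L. Fortnow, H. Karloff, and N. Nisan, ``Algebraic methods for interactive proof systems,'' \emph{J. ACM}, 1992.
\bibitem{gkr} S. Goldwasser, Y. T. Kalai, and G. N. Rothblum, ``Delegating computation: interactive proofs for muggles,'' \emph{J. ACM}, 2015.
\bibitem{boneh} D. Boneh, E. Boyle, H. Corrigan-Gibbs, N. Gilboa, and Y. Ishai, ``Zero-knowledge proofs on secret-shared data via fully linear PCPs,'' \emph{CRYPTO}, 2019.
\bibitem{npy} M. Naor, M. Parter, and E. Yogev, ``The power of distributed verifiers in interactive proofs,'' \emph{SODA}, 2020.
\bibitem{acly} R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, 2000.
\bibitem{km} R. Koetter and M. M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, 2003.
\bibitem{cw} T. A. Courtade and R. D. Wesel, ``Coded cooperative data exchange in multihop networks,'' \emph{IEEE Trans. Inf. Theory}, 2014.
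\bibitem{hgr} J. Hendricks, G. R. Ganger, and M. K. Reiter, ``Verifying distributed erasure-coded data,'' \emph{PODC}, 2007.
\bibitem{austrin} P. Austrin, K.-M. Chung, M. Mahmoody, R. Pass, and K. Seth, ``On the impossibility of cryptography with tamperable randomness,'' \emph{CRYPTO}, 2014.
\bibitem{gh} O. Goldreich and J. H{\aa}stad, ``On the complexity of interactive proofs with bounded communication,'' \emph{Inf. Process. Lett.}, 1998.
\bibitem{kmn} M. Kearns, Y. Mansour, and A. Y. Ng, ``A sparse sampling algorithm for near-optimal planning in large Markov decision processes,'' \emph{Mach. Learn.}, 2002.
\bibitem{alon} N. Alon, B. Gunby, X. He, E. Shmaya, and E. Solan, ``Identifying the deviator,'' \emph{Ann. Appl. Probab.}, 2024.
\bibitem{ip} R. Impagliazzo and R. Paturi, ``On the complexity of $k$-SAT,'' \emph{J. Comput. Syst. Sci.}, 2001.
\bibitem{fitzi} M. Fitzi, D. Gottesman, M. Hirt, T. Holenstein, and A. Smith, ``Detectable Byzantine agreement secure against faulty majorities,'' \emph{PODC}, 2002.
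\bibitem{flm} M. J. Fischer, N. A. Lynch, and M. Merritt, ``Easy impossibility proofs for distributed consensus problems,'' \emph{Distrib. Comput.}, 1986.
\bibitem{dolev} D. Dolev, ``The Byzantine generals strike again,'' \emph{J. Algorithms}, 1982.
\end{thebibliography}

\appendix
\subsection{Algorithmic Description of \protocol}
\subsubsection{Deposit phase}
The agents run the code given by the following lemma, which uses only that $\cV\notin\fB$.

\begin{lemma}[Deposit code]\label{lem:code}
Let $\rho\in\cR(\fB)$ and $\eta>0$. There are an integer $q$ and binary matrices $M_v$ with $q$ columns such that the following hold for all large $N$. The blocks, cut into pieces and padded with zeros, form the rows of a matrix $W\in\bbF_2^{q\times\ell}$ with $\ell\le N$. In at most $q+n$ rounds, with at most $(\rho_e+\eta)N$ bits on link $e$, every agent $v$ obtains $Y_v=M_vW$, which includes its own rows. For every $\cB\in\fB$, the matrix $M_\cH$ obtained by stacking $(M_v:v\in\cH)$ has rank $q$.
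\end{lemma}
\begin{proof}
Let $K$ and $L$ be large integers, and put $k_j=\lceil K\nu_j\rceil$ and $c_e=\lceil K\rho_e\rceil+|J|$. Every nonempty $\cU\subseteq\cB\in\fB$ has an outgoing link, so
\begin{equation}\label{eq:intcut}
\sum_{e\text{ leaving }\cU}c_e\ \ge\ K\nu(\cU)+|J|\ \ge\sum_{j:\cO_j\subseteq\cU}k_j .
\end{equation}
Cut block $j$ into $Lk_j$ packets in $\bbF_{2^s}^\ell$, where $\ell=\lceil N/(KLs)\rceil$ and $s$ is chosen below. In each of $L+n$ rounds, link $e$ carries $c_e$ linear combinations of the packets that its sender owns or has received. Regard the coefficients as indeterminates.

Fix $\cB\in\fB$ and form a flow network. A source feeds a node $j$ with capacity $k_j$, for each block $j$. Node $j$ feeds its owners, and the honest agents feed a sink, all with infinite capacity. Link $e$ has capacity $c_e$. In a finite cut, the agents on the source side form a set $\cU\subseteq\cB$, and node $j$ is on the sink side unless $\cO_j\subseteq\cU$. By \eqref{eq:intcut}, every cut has capacity at least $\sum_jk_j$. An integral maximum flow therefore gives $k_j$ paths from $\cO_j$ to $\cH$ for each $j$. Each path has fewer than $n$ links, and at most $c_e$ paths use link $e$. Sending $L$ packets along each path in successive rounds delivers every packet to $\cH$.

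This routing is one choice of the coefficients. Hence some maximal minor of the map from the source packets to the packets held by $\cH$ is a nonzero polynomial over $\bbF_2$. The product of these minors over $\cB\in\fB$ is a nonzero polynomial, so it has a non-root over $\bbF_{2^s}$ for some $s$. Fix these coefficients.

Write each packet as $s$ binary rows of length $\ell$, so that $q=sL\sum_jk_j$. Multiplication by a field element acts on these rows by a binary matrix. This defines the $M_v$, and each $M_\cH$ is injective. Link $e$ carries
\[
(L+n)c_es\ell\le\Big(1+\frac nL\Big)\Big(\rho_e+\frac{|J|+1}K\Big)N+O(1)
\]
bits, which is at most $(\rho_e+\eta)N$ when $K$, $L$ and $N$ are large.
\end{proof}

If no coalition hides a block, we instead let each block be one row of $W$ and let $M_v$ select the rows that $v$ owns. Then $M_\cH$ has rank $q=|J|$ without any communication.

\subsubsection{Validation phase}
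We first fix a memory layout. Choose the least $p'$ and $p''$ with $2^{p'}>q$ and $2^{p''}\ge\max\{\ell,P\}$, and let $p=p'+p''=O(\lambda)$. View a memory of $2^p$ bits as a $2^{p'}\times2^{p''}$ array. Let $z_v^0$ contain the rows of $W$ that $v$ owns, in their places, and zeros elsewhere. Prepend one step to the algorithm that copies the data bits, without the padding, to the positions where the algorithm expects them, and zeros to all other positions. From now on $D$ includes this step, $z_v^t$ is the memory after step $t$, and the flag has address $0$. For $r=(r',r'')$, let $\chi(r'')\in\bbK^\ell$ list the values $\chi_g(r'')$ over the column addresses $g$ of $W$. Then
\begin{equation}\label{eq:base}
\tilde z_v^0(r)=\sum_{i\text{ owned by }v}\chi_i(r')\,\big(W\chi(r'')\big)_i .
\end{equation}
Over $\bbF_2$, the NAND of $x$ and $y$ is $1+xy$, and a copy of $x$ is $x\cdot x$. So there are public binary arrays $\kappa_v^t$ and $C_{vu}^t$ with
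\[
z_v^t(g)=\kappa_v^t(g)+\sum_{u\in\cV}\ \sum_{i,j\in\{0,1\}^p}C_{vu}^t(g,i,j)\,z_u^{t-1}(i)\,z_u^{t-1}(j).
\]
Taking multilinear extensions gives, for all $r\in\bbK^p$ and $\alpha\in\bbK^\cV$,
\begin{equation}\label{eq:step}
\sum_v\alpha_v\big(\tilde z_v^t(r)-\tilde\kappa_v^t(r)\big)=\sum_u\sum_{i,j\in\{0,1\}^p}Q_u(i,j),
\quad
Q_u(i,j)=\phi_u(i,j)\,\tilde z_u^{t-1}(i)\,\tilde z_u^{t-1}(j),
\end{equation}
where $\phi_u(i,j)=\sum_v\alpha_v\tilde C_{vu}^t(r,i,j)$. The polynomial $\phi_u$ is public. The polynomial $Q_u$ is known to agent $u$ and has degree at most two in each of its $2p$ variables.

Let $\bbK$ be the smallest field of characteristic two with $|\bbK|\ge6p(D+1)/\epsilon$. The following procedure is run in parallel for every agent $a$. All announcements use validated broadcast. A \emph{challenge} is a uniform value that $a$ draws and announces after the preceding broadcast has ended. Every agent performs every test, except where stated, and raises an alarm if a test fails.
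\begin{enumerate}
\item[1)] \textbf{Records.} After a challenge $s\in\bbK^p$, each $v$ announces the polynomial $h_v(X)=\tilde z_v^D(Xs)$, of degree at most $p$. Test that $h_v(0)=1$ for all $v$. After a challenge $\tau\in\bbK$, set $r=\tau s$ and $c_v=h_v(\tau)$.
\item[2)] \textbf{Steps.} For $t=D,\dots,1$, with $c_v$ the claimed value of $\tilde z_v^t(r)$:
\begin{enumerate}
\item[i)] After a challenge $\alpha\in\bbK^\cV$, set $A=\sum_v\alpha_v(c_v-\tilde\kappa_v^t(r))$.
\item[ii)] For $k=1,\dots,2p$, each $u$ announces the polynomial $\sum_{\xi\in\{0,1\}^{2p-k}}Q_u(s_1,\dots,s_{k-1},X,\xi)$, of degree at most two. Let $g(X)$ be the sum of these polynomials, and test that $g(0)+g(1)=A$. After a challenge $s_k\in\bbK$, set $A=g(s_k)$.
\item[iii)] Write $(s_1,\dots,s_{2p})=(i^*,j^*)$. Each $u$ announces $h_u(X)=\tilde z_u^{t-1}((1-X)i^*+Xj^*)$, of degree at most $p$. Test that $A=\sum_u\phi_u(i^*,j^*)h_u(0)h_u(1)$. After a challenge $\tau\in\bbK$, set $r=(1-\tau)i^*+\tau j^*$ and $c_u=h_u(\tau)$.
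\end{enumerate}
\item[3)] \textbf{Deposit.} For each row $i$, a designated owner announces $\omega_i=(W\chi(r''))_i$. Test that $c_v=\sum_{i\text{ owned by }v}\chi_i(r')\omega_i$ for all $v$. In addition, each $v$ alone tests that $Y_v\chi(r'')=M_v\omega$.
\end{enumerate}
Alarms are then spread for $n$ rounds. An agent accepts if it has neither raised nor heard one.

\subsection{Proofs of Theorem~\ref{thm:protocol} and Corollary~\ref{cor:gossip}}
\subsubsection{No Byzantine agents}
On a legal input all tests pass, by \eqref{eq:base}, \eqref{eq:step} and $Y_v=M_vW$. This proves Part~A.

\subsubsection{Byzantine agents present}
Let $Y_\cH$ stack the matrices that the honest agents actually hold after the deposit phase. Fix a binary matrix $\Gamma$ with $\Gamma M_\cH=I$, put $W'=\Gamma Y_\cH$, and read $w'$ from $W'$ by dropping the padding. This happens before $\sigma$ is drawn, so $w'$ is independent of $\sigma$. From here on, $z_v^t$ denotes the memories in the honest run on $(W',\sigma)$. They are fixed before any challenge is drawn. Call an announced or derived value \emph{true} if it equals the value computed from these memories.

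If an honest agent raises an alarm in Steps 1--3, all honest agents output $\bot$, by Assumption~\ref{asm:conn}. It remains to bound the probability that none does although $w'$ fails to explain the run. Fix an honest agent $a$ and consider its copy of the procedure, as seen by $a$. Each challenge is independent of everything announced before it. In the absence of an alarm, all honest agents share this view.

\emph{Step 1 produces a false claim.} If $(w',\sigma)$ is not legal, then $\tilde z_v^D(0)=0$ for some $v$. Since $h_v(0)=1$, the polynomial $h_v$ is false. Otherwise some honest $v$ has a record different from $z_v^D$. Then $h_v(1)$, which is the fingerprint of that record at $s$, is false except with probability $p/|\bbK|$. A false $h_v$ gives a false $c_v$ except with probability $p/|\bbK|$.

\emph{Step 2 preserves a false claim.} Suppose that some $c_v$ is false. Except with probability $1/|\bbK|$ over $\alpha$, the value $A$ differs from the sum in \eqref{eq:step}. In each round of (ii), if $A$ is false and the test passes, then $g$ is false. The new $A$ is then false except with probability $2/|\bbK|$. If $A\ne\sum_uQ_u(i^*,j^*)$ and the test in (iii) passes, then some $h_u$ is false. The new $c_u$ is then false except with probability $p/|\bbK|$. The exceptions add up to at most $(1+4p+p)/|\bbK|\le6p/|\bbK|$ for each $t$.

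\emph{Step 3 rejects a false claim.} If all honest tests pass, then $Y_\cH\chi(r'')=M_\cH\omega$. Multiplying by $\Gamma$ gives $\omega=W'\chi(r'')$. By \eqref{eq:base}, every $c_v$ is then true.

The error is thus at most $6p(D+1)/|\bbK|\le\epsilon$. We assumed nothing about how the honest agents obtained their packets and records, so Part~B follows.

\subsubsection{Complexity}
Each of the $n$ copies broadcasts $O(nDp+q)$ field elements of $O(\lambda)$ bits, in $O(Dp)$ broadcasts of $n$ rounds each. All sums have polynomially many terms. With Lemma~\ref{lem:code}, this gives Part~C.\hfill$\square$

\subsubsection{Gossip algorithms}
Run the gossip algorithm first. Regard the transmissions of $u$ as a block owned by $u$ and its neighbors. No coalition hides a block, so no deposit is needed and $q=n$. Apply the validation phase to the auxiliary algorithm in which each agent sets its flag by evaluating the given circuit. Except with probability $\epsilon$, either all honest agents output $\bot$, or there are transmissions $w'$ that agree with all honest copies and pass all flags. In the second case, choose for each Byzantine agent data that produce its transmissions from its receptions. By induction on the rounds, the honest run on these data and the honest agents' real data has transmissions $w'$.\hfill$\square$

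\subsection{Proof of Theorem~\ref{thm:converse}}
If the data are independent of the seed, Chebyshev's inequality gives
\begin{equation}\label{eq:benign}
\Pr(x_k-\bar y\ge\beta)\le\frac1{4k\beta^2}\qquad(\beta>0).
\end{equation}
The next lemma shows that leftover uncertainty about the data can be used to violate \eqref{eq:benign}, while no event becomes more than a constant factor likelier.

\begin{lemma}[Tilting]\label{lem:tilt}
Fix $\gamma>0$ and $k\ge1$, and put $\beta=\gamma^2/16$. Under a law $\bbP$, let $y$ be uniform on $\{0,1\}^m$, let $V$ be a finite-valued random variable, and let $E$ be an event determined by $V$ such that
\begin{equation}\label{eq:guess}
\bbE\Big[\mathbf 1_E\max_{y_0}\bbP(y=y_0\mid V)\Big]\le2^{-2\gamma m}.
\end{equation}
Let $\sigma=(i_1,\dots,i_k)$ be uniform and independent of $(y,V)$. Then there is a function $\Lambda(V,\sigma,y)\in[0,2^k]$ with $\bbE[\Lambda\mid V,\sigma]=1$ such that the law $\bbQ$ with density $\Lambda$ satisfies, as $m\to\infty$,
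\[
\bbQ(x_k-\bar y\ge\beta)\ge\bbP(E)-\frac1{4k\beta^2}-o(1).
\]
\end{lemma}
\begin{proof}
Let $X_t=y(i_t)$, and let $\cF_t$ be generated by $V,i_1,X_1,\dots,i_t,X_t$. Put $p_t(i)=\bbP(y(i)=1\mid\cF_{t-1})$ and
\[
\Lambda=\prod_{t=1}^k\big(1+X_t-p_t(i_t)\big).
\]
The indices $i_t,\dots,i_k$ are independent of $(y,\cF_{t-1})$. So $p_t(i_t)$ is the conditional mean of $X_t$ given $(V,\sigma,X_1,\dots,X_{t-1})$, and the $t$-th factor has conditional mean one. Hence $\bbE[\Lambda\mid V,\sigma]=1$ and $\bbQ(E)=\bbP(E)$. Moreover,
\[
\mu_t:=\bbE_\bbQ[X_t\mid\cF_{t-1}]=\frac1m\sum_ip_t(i)+\frac1m\sum_ip_t(i)\big(1-p_t(i)\big).
\]
The first average is $\bbE[\bar y\mid\cF_{t-1}]$. Like $\bar y$, it has mean $1/2$ and variance at most $1/(4m)$ under $\bbP$. Both are therefore within $\beta$ of $1/2$ except with probability $o(1)$.

For the second average, note that revealing independent indices and at most $k$ bits multiplies the left side of \eqref{eq:guess} by at most $2^k$. By Markov's inequality, on $E$ and outside an event of probability $2^{k-\gamma m}$, the law of $y$ given $\cF_{t-1}$ has no atom above $2^{-\gamma m}$. Its entropy is then at least $\gamma m$. Entropy is subadditive, and the binary entropy of $p$ is at most $2\sqrt{p(1-p)}$. By Cauchy--Schwarz, the second average is thus at least $\gamma^2/4=4\beta$.

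So on $E$ we have $\mu_t\ge\bar y+2\beta$ for all $t$, outside an event of $\bbP$-probability $o(1)$. That event also has $\bbQ$-probability $o(1)$, because $\Lambda\le2^k$. Under $\bbQ$, the martingale average $\frac1k\sum_t(X_t-\mu_t)$ has variance at most $1/(4k)$. Chebyshev's inequality completes the proof.
\end{proof}

Let $\cU\subseteq\cB\in\fB$ satisfy $\rho(\cU)<\nu(\cU)$, and let $\bbP$ be the law of an attack-free run on a uniform dataset. The \emph{outside view} $V$ consists of the blocks not hidden in $\cU$, the deposit-phase coins of the agents outside $\cU$, and the bits that leave $\cU$ in the deposit phase. It determines the states of all agents outside $\cU$ at the end of that phase. Let $\Omega$ consist of the hidden blocks and the deposit-phase coins of $\cU$. Then $(V,\Omega)$ determines the states of all agents.

Suppose that $h$ bits are hidden and $c$ bits leave $\cU$. The hidden bits are uniform given the first two parts of $V$, and the third part takes at most $2^c$ values. Hence
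\begin{equation}\label{eq:deficit}
\bbE\max_{w_0}\bbP(w=w_0\mid V)\le2^{-\Delta},\qquad \Delta=h-c\ge(\nu(\cU)-\rho(\cU))N-o(N).
\end{equation}
So Lemma~\ref{lem:tilt} applies with $y=w$, with $E$ the sure event, and with some $\gamma>0$ that does not depend on $k$. Let $\bbQ$ be the law of the whole run weighted by $\Lambda$.

The attack is as follows. The agents in $\cB$ follow the deposit phase on uniform data. When $\sigma$ is announced, the agents in $\cU$ replace $\Omega$ by a sample from $\bbQ(\,\cdot\mid V,\sigma)$, and all of $\cB$ follows the protocol from then on. The pair $(V,\sigma)$ has the same law under $\bbP$ and $\bbQ$, so the honest agents' outputs are distributed as under $\bbQ$.

Fix an honest agent. Under $\bbQ$, it fails to accept with the pair $(x_k,\bar y)$ of the resampled data with probability at most $2^k\epsilon_0=o(1)$. It therefore accepts a pair with $x_k-\bar y\ge\beta$ with probability at least $1-1/(4k\beta^2)-o(1)$. By Definition~\ref{def:valid} and \eqref{eq:benign}, averaged over the dataset, this probability is at most $\epsilon+1/(4k\beta^2)$. Thus $\epsilon\ge1-1/(2k\beta^2)-o(1)$, and any $k\ge1/(\theta\beta^2)$ proves the claim.

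The region $\cR(\fB)$ is closed, so no rate outside it is achievable. Every rate inside it is achievable by Theorem~\ref{thm:protocol} with $\epsilon=1/N$, since Assumption~\ref{asm:depth} gives $D\lambda^2=o(N)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:robust}}
We use two classical results on deterministic synchronous protocols with $b$ Byzantine agents and $n\ge3$. \emph{Weak agreement} requires that the honest agents output the same bit, and that this bit is the common input when all agents are honest and have the same input. It is impossible unless $n>3b$ and $\cG$ is $(2b+1)$-connected~\cite{flm}. Under these two conditions, Byzantine agreement and broadcast are possible~\cite{dolev}: the honest agents obtain a common value, which is their input if their inputs coincide, or the sender's message if the sender is honest.

\subsubsection{Feasibility}
Suppose that all three probabilities are at most $2^{-n^2}$. Let each agent output the AND if it accepts, and $0$ otherwise. This solves weak agreement with failure probability at most $2^{1-n^2}$. We remove the randomness.

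Let the agents draw their coins one after another within each round. For $\cB\in\fB$ and a history of the honest agents (inputs, coins and received messages), let $F_\cB$ be the largest conditional failure probability that an attack by $\cB$ can achieve. Since the adversary sees the history, $F_\cB$ cannot increase when messages are delivered, and it keeps its expectation when an honest coin is drawn. At the end it is $0$ or $1$.

The new protocol simulates the old one. Agent $v$ keeps a weight $L_{v,\cB}$, initially $1$, for each $\cB\in\fB$ with $v\notin\cB$. Before $v$ needs a coin, and for each such $\cB$, the agents outside $\cB$ forward their simulated histories to $v$ along a spanning tree of $\cG-\cB$. From these reports, $v$ computes the factor $f_\cB(\xi)$ by which coin value $\xi$ would multiply $F_\cB$. It sets $f_\cB\equiv1$ if $F_\cB=0$ or the reports are inconsistent. It chooses $\xi$ to minimize $\sum_\cB L_{v,\cB}f_\cB(\xi)$ and multiplies each weight by its factor.

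Each $f_\cB$ has mean one, so $\sum_\cB L_{v,\cB}$ never exceeds its initial value, which is at most $2^{n-1}$. For the actual Byzantine set the reports are correct. At the end, therefore,
\[
F_\cB\le2^{1-n^2}\prod_{v\in\cH}L_{v,\cB}\le2^{1-n^2+n(n-1)}<1 .
\]
So the deterministic protocol never fails, contradicting~\cite{flm}.

\subsubsection{Achievability}
Let $\rho\in\cR_{2b}$, and run the deposit code of Lemma~\ref{lem:code} for all sets of at most $2b$ agents. Define $W'$ as before. Before the seed is drawn, each agent announces a challenge $r''$. For each challenge, the owners announce $\omega$ and each $v$ tests that $Y_v\chi(r'')=M_v\omega$. The agents spread alarms and run Byzantine agreement on their states. If the result is $\bot$, every agent broadcasts its data. This fixes $w'$ before the seed, and each agent later computes its record alone.

If the result is $\top$, no honest test failed. Then $(Y_\cH-M_\cH W')\chi(r'')=0$ for an honest agent's challenge. So $Y_\cH=M_\cH W'$, except with probability $p/|\bbK|$. In particular, $w'$ agrees with the honest data. The agents now train, run the validation phase, and again agree on their states. If the result is $\top$, then Theorem~\ref{thm:protocol}B applies.

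If the second result is $\bot$, every agent broadcasts $Y_v$ and finds a matrix $W''$ with $Y_v=M_vW''$ for all but at most $b$ agents. The matrix $W'$ is a solution. Any solution satisfies $M_vW''=M_vW'$ outside a set of at most $2b$ agents, and so equals $W'$. Each agent then computes its record from $(w',\sigma)$. The total error is at most $2\epsilon$. With $\epsilon=1/N$, attack-free runs use $o(N)$ bits beyond the deposit.

\subsubsection{Converse}
Consider the algorithm that runs $\mathrm{SGD}_k$ separately on each agent's block, with independent indices, and gives all results to all agents. Suppose that it has robust protocols of rate $\rho$ with error $\epsilon\to0$, where $\rho(\cU)<|\cU|$ for some $\cU$ with $|\cU|\le2b$. Define $V$, $\Omega$ and $\Delta$ as in \eqref{eq:deficit}.

For $u\in\cU$, let $E_u$ be the event that the actual value of $w_u$ has conditional probability at most $2^{-\Delta/(2b+1)}$ given $V$. If no $E_u$ occurs, then $w$ lies in a set of size at most $2^{2b\Delta/(2b+1)}$ determined by $V$. By \eqref{eq:deficit}, this has probability $o(1)$. So $\bbP(E_u)\ge1/(2b)-o(1)$ for some $u$. Lemma~\ref{lem:tilt} applies to $y=w_u$, the view $(V,\mathbf 1_{E_u})$ and the event $E_u$, because the left side of \eqref{eq:guess} is at most $2^{-\Delta/(2b+1)}$. Again $\gamma$ does not depend on $k$. Partition $\cU$ into sets $\cB_1\ni u$ and $\cB_2$ of at most $b$ agents each, and fix an agent $a\notin\cU$.

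Given $V$, draw independent copies $\Omega^1$ and $\Omega^2$ of $\Omega$. Let $\bbP'$ be the law of the run in which, after the deposit phase, $\cB_1$ continues from $\Omega^1$, $\cB_2$ continues from $\Omega^2$, and everyone follows the protocol. This is an attack by $\cB_2$ in which $u$ is honest and has data $w_u^1$. So, except with probability $\epsilon$, agent $a$ outputs for block $u$ the pair $(x_k,\bar y)$ computed from $w_u^1$.

Let $\bbQ'$ be $\bbP'$ weighted by $\Lambda$, evaluated on $\Omega^1$. Since $\Omega^1$ and $\Omega^2$ are independent given $V$, we have $\bbE[\Lambda\mid V,\Omega^2,\sigma]=1$. So $(V,\Omega^2,\sigma)$ keeps its attack-free law under $\bbQ'$. Hence $\bbQ'$ is an attack by $\cB_1$, which samples $\Omega^1$ after seeing the seed. In this attack, $a$ outputs a pair with $x_k-\bar y\ge\beta$ for block $u$ with probability at least
\[
\frac1{2b}-\frac1{4k\beta^2}-2^k\epsilon-o(1).
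\]
By robustness and \eqref{eq:benign}, this probability is at most $\epsilon+1/(4k\beta^2)$. For $k>b/\beta^2$ and large $N$, this is a contradiction.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:hindsight}}
Suppose that the inequality in question fails for some $\cU\subseteq\cB\in\fB$. Both of its sides are additive over the connected components of $\cU$, so we may take $\cU$ connected. Let $\varphi$ be a $k$-CNF formula on $|\cU|N$ variables, padded with unused variables if necessary. Consider the algorithm that gathers the data of $\cU$ along a tree inside $\cU$, evaluates $\varphi$ on them, and sends the resulting bit to all agents along a spanning tree. It has polynomial width and logarithmic depth. The bounds on rate and rounds hold for every sequence of formulas, so for each $k$ they hold uniformly in $\varphi$.

Define a game in which the agents outside $\cU$ have all-zero data and follow the protocol. A player controls $\cU$, must report the bit $1$ in the learning phase, and wins if a fixed agent $a\notin\cB$ accepts with output $1$. If $\varphi$ is satisfiable, honest behavior on a satisfying assignment wins with probability at least $2/3$. If not, no dataset explains the output $1$, and every strategy wins with probability at most $1/3$. Both statements hold whether the player sees all past coins or only its incoming messages. So it suffices to estimate the value of either version within $1/10$. Let $c\le\rho(\cU)N+o(N)$ and $c'\le\rho(\cV\setminus\cU)N+o(N)$ be the numbers of bits that leave and enter $\cU$.

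Suppose first that there are $R=o(N/\log N)$ rounds, and let the player see the coins. Unfold the game tree, keeping all moves of the player and replacing each round's chance move by $K=N^4$ fresh samples. The tree has $O(RK^R2^c)=2^{c+o(N)}$ nodes. At a given chance node, Hoeffding's inequality shows that the mean of the children's true values is within $1/(10R)$ of the node's true value, except with probability $2e^{-K/(50R^2)}\le2e^{-N^2/50}$. By a union bound, this holds at all chance nodes with probability $1-o(1)$. Backward induction on the sampled tree then gives the value within $1/10$, in time $2^{c+o(N)}$.

For arbitrary $R$, let the player see only its incoming messages. It has at most $2^{c2^{c'}}$ deterministic strategies. Sample $O(c2^{c'}+1)$ complete coin sequences for the outside agents. By Hoeffding's inequality and a union bound, with probability at least $0.9$ every strategy's empirical winning frequency is within $1/10$ of its winning probability. Run each sample against each of the $2^c$ outgoing strings, and count the wins for each transcript. The best empirical frequency is found on the tree of transcripts, by adding at incoming messages and maximizing at outgoing ones. This takes time $2^{c+c'+o(N)}$.

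In either case $k$-SAT on $m=|\cU|N$ variables is decided in time $O(2^{(1-\gamma)m})$, for some $\gamma>0$ that does not depend on $k$. This contradicts Assumption~\ref{asm:seth}.\hfill$\square$

\end{document}
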